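# The Sample–Memory Trade-off of EVaR-Optimal Arm Identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider fixed-confidence best arm identification under the Entropic Value-at-Risk (EVaR), for $K$ arbitrary loss distributions on $[0,1]$. Ahmadipour and Garivier gave an algorithm that keeps all its observations and uses at most $(1+o(1))L/T(\mu)$ samples in expectation, where $L=\log(1/\delta)$. We prove a finite-$\delta$ bound for an algorithm that, at accuracy $\varepsilon$, keeps $\log_2L+O(\log^4(K/\varepsilon))$ bits in total. Its limiting rate $T^\star(\mu)\ge T(\mu)$ is optimal when the best arm is unique, and can exceed $T(\mu)$ by an arbitrary factor. For densities bounded below, we show that $\log_2L+\Theta(\log(1/\varepsilon))$ bits are necessary and sufficient to come within a factor $1+\varepsilon$ of the optimal sample complexity.

## 1. Introduction

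When rare large losses matter, options are ranked by a risk measure. Two common coherent choices are the Conditional Value-at-Risk (CVaR) and the Entropic Value-at-Risk of Ahmadi-Javid (2012).

For best arm identification (BAI), Garivier and Kaufmann (2016) obtained the exact asymptotic sample complexity in exponential families. Their Track-and-Stop method was extended to nonparametric means by Agrawal, Juneja and Glynn (2020), to CVaR by Agrawal, Koolen and Juneja (2021), and to EVaR by Ahmadipour and Garivier (2025). Degenne and Serré (2026) identified the optimal first-order constant of very general identification problems, and showed that designs sampling in fixed blocks attain it.

Nonparametric Track-and-Stop works with the full empirical distribution of every arm. Lighter methods exist for regret minimization (Liau et al., 2018; Baudry et al., 2023). Streaming algorithms find the best mean while storing few arms, with guarantees up to constant or logarithmic factors (Assadi and Wang, 2020; Jin et al., 2021). We know of no earlier result on the memory needed to reach the *exact* constant in BAI.

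**Setting.** Fix $\alpha\in(0,1)$, put $\rho=-\log(1-\alpha)$, and write $\mathcal P=\mathcal P([0,1])$ and $\kappa f=\int f\,d\kappa$. The EVaR of $\kappa\in\mathcal P$ is
$$R(\kappa)=\inf_{z>0}\frac{\log \kappa e^{zX}+\rho}{z}.$$
An arm of $\mu\in\mathcal P^K$ is optimal if it minimizes $R(\mu_a)$. Throughout, $\delta\le1/4$ and $L=\log(1/\delta)$. The relevant projections are
$$\mathrm{KL}^U(\eta,x)=\min_{R(\kappa)\ge x}\mathrm{KL}(\eta\|\kappa),\qquad \mathrm{KL}^L(\eta,x)=\min_{R(\kappa)\le x}\mathrm{KL}(\eta\|\kappa).$$
With arm 1 optimal and $\Sigma_K$ the simplex, the main theorem of Ahmadipour and Garivier gives a $\delta$-correct algorithm satisfying
$$\limsup_{\delta\to0}\frac{\mathbb E_\mu\tau}{L}\le\frac1{T(\mu)},\qquad T(\mu)=\sup_{t\in\Sigma_K}\min_{j\ne1}\inf_{0\le x\le1}\{t_1\mathrm{KL}^U(\mu_1,x)+t_j\mathrm{KL}^L(\mu_j,x)\}.\tag{1}$$

Theorem 11 strengthens (1) in three ways. It holds at finite $\delta$. It replaces $T$ by the optimal constant $T^\star$, which can be larger when some arm has EVaR equal to 1. Finally, it uses only $\log_2L$ bits plus a term polylogarithmic in $K$ and in the accuracy, which is far less than one bit per arm when $K$ is large.

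Theorems 7 and 12 then determine the trade-off. On regular instances, with $\log_2L+g$ bits, the least relative excess in sample complexity as $\delta\to0$ is $2^{-\Theta(g)}$.

**Organization of the paper.** Section 2 collects the tools. Section 3 gives the lower bounds and two short summaries of the KL projections. Section 4 builds algorithms on these summaries. Proofs are in the appendices.

### What is memory? How do we count it?

We use the time-invariant model of Hellman and Cover (1970), surveyed by Berg, Ordentlich and Shayevitz (2024). States are positive integers, and the initial state $S_0$ is fixed. Each state either stops with a recommendation or names an arm to pull. The next state is a possibly randomized function of the current state and the observation. The memory used, in bits, is
$$\mathsf M=\log_2\sup_{n\le\tau}S_n .$$
The rules may depend on $K,\alpha,\delta$. Everything carried between pulls is charged, including clocks. Computation inside a transition is not charged.

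For bounded likelihood ratios, Hellman and Cover showed that error $\delta$ requires order $L$ states even with unlimited data. Our question is how much more is needed to be efficient in samples.

## 2. Assumptions and Preliminaries

The space $\mathcal P$ is weakly compact and $\mathrm{KL}$ is jointly lower semicontinuous (l.s.c.), so projections on closed sets are attained. Let $\mathrm{kl}$ be the Bernoulli divergence and $\mathrm{kl}_+(p,q)=\mathrm{kl}(p,q)\mathbf 1\{p>q\}$. Let $R_Z$ be defined as $R$, with $z$ restricted to $(0,Z]$. Put $W_{z,x}(y)=e^{z(y-x)+\rho}$, so that $R(\kappa)\ge x$ if and only if $\kappa W_{z,x}\ge1$ for all $z>0$. Define
$$D_z^+(\eta,x)=\min_{\kappa W_{z,x}\ge1}\mathrm{KL}(\eta\|\kappa),\qquad D_z^-(\eta,x)=\min_{\kappa W_{z,x}\le1}\mathrm{KL}(\eta\|\kappa).$$

**Lemma 1.**

1. $R\le R_Z\le R+\rho/Z$, and both functionals are concave and weakly continuous.
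2. $R(\kappa)<1$ if and only if $\kappa\{1\}<1-\alpha$. Moreover $\mathrm{KL}^L(\eta,1^-)=\mathrm{kl}_+(\eta\{1\},1-\alpha)$.
3. On $(-\infty,1]$, $\mathrm{KL}^U(\eta,\cdot)$ is nondecreasing, convex, continuous and at most $\log(1/\alpha)$. On $(0,\infty)$, $\mathrm{KL}^L(\eta,\cdot)$ is nonincreasing and finite.

The next two lemmas give the dual formulas of Ahmadipour and Garivier in the form needed here.

**Lemma 2** (Honda and Takemura, 2010). Let $w$ be continuous and strictly monotone on $[0,1]$, with $\min w<0$, and let $\bar\lambda=1/|\min w|$. Then
$$\min_{\kappa w\le0}\mathrm{KL}(\eta\|\kappa)=\max_{0\le\lambda\le\bar\lambda}\eta\log(1+\lambda w),$$
and any optimal $\kappa,\lambda$ satisfy $d\eta=(1+\lambda w)\,d\kappa$.

**Lemma 3.** For $x\le1$, $\ \min_{R_Z(\kappa)\ge x}\mathrm{KL}(\eta\|\kappa)=\max_{0<z\le Z}D_z^+(\eta,x)$.

**Lemma 4** (Csiszár, 1984). Let $\Phi:[0,1]\to\mathbb R^d$ be measurable with finite range, let $B$ be convex, and let $X_1,\dots,X_n$ be i.i.d. with law $\nu$. If $E=\{n^{-1}\sum_k\Phi(X_k)\in B\}$ has positive probability, then $\mathbb P(E)\le e^{-n\mathrm{KL}(\eta\|\nu)}$ for some $\eta$ with $\eta\Phi\in B$.

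Call $\mu$ **regular** if its best arm is unique, every $R(\mu_a)$ is below 1, and every $\mu_a$ dominates $p_0$ times Lebesgue measure for some $p_0>0$. In statements about regular instances, the constants $c,C>0$ may depend on $\mu$ and $\alpha$. Elsewhere they depend only on $\alpha$.

**Lemma 5.** For regular $\mu$ there is $b\ge1$ with the following property. Let $\min_aR(\mu_a)\le x\le\max_aR(\mu_a)$, and let $\kappa$ attain $\mathrm{KL}^U(\mu_a,x)$, respectively $\mathrm{KL}^L(\mu_a,x)$. Then $\kappa$ attains $D_z^+(\mu_a,x)$, respectively $D_z^-(\mu_a,x)$, for some $z\le b$. The density $f=d\mu_a/d\kappa=1\pm\lambda(1-W_{z,x})$ satisfies $|\log f|\le b$ on $[0,1]$.

## 3. Model and the Lower Bounds

**Problem setup.** An algorithm is $\delta$-correct if $\mathbb P_\nu(\tau<\infty,\ \hat\imath\text{ is not optimal in }\nu)\le\delta$ for all $\nu\in\mathcal P^K$. For $h\ge0$, define
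$$T_h(\mu)=\max_i\sup_{t\in\Sigma_K}\min_{j\ne i}\ \inf_{0<x<1}\{t_i\mathrm{KL}^U(\mu_i,x-h)+t_j\mathrm{KL}^L(\mu_j,x)\},\qquad T^\star=T_0.$$
Suboptimal arms $i$ contribute zero. By Lemma 1, $T_h\uparrow T^\star$ as $h\downarrow0$, and $T\le T^\star\le\max\{\rho,\log(1/\alpha)\}$. If the best arm is unique, then $T^\star>0$. If in addition $\Gamma=1-\max_aR(\mu_a)>0$, the infimum can be restricted to $x\le1-\Gamma$, and convexity of $\mathrm{KL}^U$ gives
$$T^\star=T,\qquad T_h\ge T^\star-h\log(1/\alpha)/\Gamma.\tag{2}$$

**Proposition 6.** If the best arm of $\mu$ is unique, every $\delta$-correct algorithm has $\mathbb E_\mu\tau\ge(L-1)/T^\star(\mu)$.

The constants $T$ and $T^\star$ differ through the point $x=1$. Raising arm 1 to EVaR 1 does not make it suboptimal if its rival is there too.

For example, take $K=2$, $\mu_1=\mathrm{Bernoulli}(p)$ with $p<1-\alpha$, and $\mu_2=\delta_1$. Then $T\le\mathrm{kl}(p,1-\alpha)$, while $T^\star\ge\rho$. At $\alpha=0.95$ the ratio exceeds 58, and it diverges as $p\uparrow1-\alpha$. So the constant in (1) is not optimal on such instances, unless stopping on a tie is itself counted as an error.

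**Theorem 7** (the price of limited memory). Let $\mu$ be regular and $g\ge0$. Every $\delta$-correct algorithm with $\mathbb P_\mu(\mathsf M\le\log_2L+g)\ge1/2$ satisfies
$$\mathbb E_\mu\tau\ \ge\ (1+c\,4^{-g})\frac{L}{T^\star(\mu)}-C .$$

The algorithm may be randomized and tailored to $\mu$. The idea is that a nearly optimal algorithm must follow a log-likelihood ratio over a range of length $L$. With $2^gL$ states it has to round at scale $2^{-g}$, and each rounding wastes information of order $4^{-g}$.

### 3.1 KL functionals and their sketches

Both projections can be read, at every level $x$, from polylogarithmically many averages. Let $m\ge m_0(\alpha)$ be an integer, $h=\rho/m$ and $\beta=e^{-\rho}/24$. Call $q\in\{0,1/m,\dots,1\}$ a **centre** of $\eta$ if $\eta[q,1]\ge2\beta$ and $\eta[q+1/m,1]\le4\beta$.

**Proposition 8.** For each $q$ there are a map $\Phi_q:[0,1]\to\{0,m^{-3},\dots,1\}^d$ with $d\le C\log^3m$, and nonnegative functions $\widehat D^\pm_q$, such that for all $\eta\in\mathcal P$ and $x\in(0,1)$:

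(a) $\widehat D_q^+(\eta\Phi_q,x)\le\mathrm{KL}^U(\eta,x)$ and $\widehat D_q^-(\eta\Phi_q,x)\le\mathrm{KL}^L(\eta,x)$.

(b) If $s\in[0,1]^d$ and $\|s-\eta\Phi_q\|_\infty\le m^{-3}$, then $\widehat D_q^+(s,x)\ge\mathrm{KL}^U(\eta,x-h)-8/m$. If also $q$ is a centre of $\eta$, then
$$\widehat D_q^-(s,x)\ge\max\{\mathrm{KL}^L(\eta,x+2h),\ \mathrm{KL}^L(\eta,1^-)\}-8/m.$$

At a regular instance, a fixed finite number of averages certifies the optimal rate to every accuracy, although $\mathrm{KL}^L$ is a nonconvex problem. Let $\mathcal F$ be a finite list of functions $f(y)=A+Be^{zy}$ that are positive on $[0,1]$. Write $\Psi_{\mathcal F,p}$ for the vector with coordinates $\log f(y)$ and $y^kf(y)^{-l}$, where $f\in\mathcal F$ and $0\le k,l\le p$.

**Proposition 9.** Let $\mu$ be regular with best arm 1, and let $t$ attain $T^\star(\mu)$. There are $\Psi=\Psi_{\mathcal F,p}$ and $r_0>0$ such that, whenever $\max_a\|\eta_a\Psi-\mu_a\Psi\|_\infty\le r\le r_0$,
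$$\sum_at_a\mathrm{KL}(\eta_a\|\nu_a)\ge T^\star(\mu)-Cr\quad\text{for every $\nu$ in which arm 1 is suboptimal.}$$

## 4. Algorithms

A **trial** is a procedure that makes at most $N$ pulls and then passes or fails. It carries an arm $i$ and a number $\ell\ge1$, and its **rate** is $\ell/N$. It is **sound** if it passes with probability at most $e^{-\ell}/2$ whenever $i$ is suboptimal.

Suppose that for each large $m$ we have a family $\mathcal T_m$ of at most $m^6$ sound trials. Suppose each has $N\le2m^{10}$ and rate at least $1/m$, and uses $O(\log^\gamma m)$ bits, where $\gamma\in\{1,4\}$. Given $m$, the algorithm runs epochs $k=0,1,\dots$ with $m_k=2^km$.

**Sampling rule.** Run each trial of $\mathcal T_{m_k}$ in turn, $m_k^2$ times. Among those that never fail, select one of largest rate and repeat it from then on. If there is none, start the next epoch.

**Stopping rule.** A counter starts at 1, rises by one at each pass, and falls by one at each failure. At $M=1+\lceil(L+k+1)/\ell\rceil$, stop and recommend the arm of the trial. At 0, start the next epoch.

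Repeating a fixed block is as in Degenne and Serré (2026), and the counter is in the spirit of Hellman and Cover (1970).

**Proposition 10.** This algorithm is $\delta$-correct. Let $m\ge C$ and $\theta\in[1/m,m]$. Suppose that every $\mathcal T_{m'}$ with $m'\ge m$ contains a trial of rate at least $\theta$ that passes under $\mu$ with probability at least $1-m'^{-5}$. Then
$$\mathbb E_\mu\tau\le(1+C/m)L/\theta+Cm^{18},$$
and $\mathsf M\le\log_2L+C\log^\gamma m$, both in expectation and with probability at least $1-3/m$.

**The first family** ($\gamma=4$, $m\ge K$). A *batch* is $m^7$ pulls of one arm. There is one trial for each $i\in[K]$, $u\in\{1,\dots,m^3\}$ and $\theta\in\{2/m,3/m,\dots,m\}$.

1. Draw $u$ batches from arm $i$ and keep the average $s$ of $\Phi_0$.
2. For each $j\ne i$ in turn:
   - For $q=1,1-1/m,\dots$, draw a fresh batch from arm $j$. Stop at the first $q$ for which $[q,1]$ has frequency at least $3\beta$.
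   - Draw new batches from arm $j$, keeping the average $s'$ of $\Phi_q$ over them, until their number $v\ge1$ satisfies
   $$\inf_{0<x<1}\{u\widehat D_0^+(s,x)+v\widehat D_q^-(s',x)\}\ge\theta m^3.\tag{3}$$
   - Erase $q$, $v$ and $s'$.
3. Pass if this is completed within $m^3+2m^2$ batches. Otherwise fail when that budget runs out.

We set $\ell=\theta m^{10}-m$. The trial holds two sketches at a time and never stores a vector of sampling proportions.

**Theorem 11.** There is $C=C(\alpha)$ such that, for every $m\ge\max\{K,C\}$, the algorithm built on the first family is $\delta$-correct. For every $\mu\in\mathcal P^K$ with $T_{3\rho/m}(\mu)>C/m$,
$$\mathbb E_\mu\tau\le\frac{L}{T_{3\rho/m}(\mu)-C/m}+Cm^{18},\qquad \mathbb E_\mu\mathsf M\le\log_2L+C\log^4m .$$
The memory bound also holds with probability at least $1-3/m$. Moreover, $\mathbb E_\mu\tau<\infty$ whenever $T^\star(\mu)>0$.

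Letting $m\to\infty$ with $m^{18}=o(L)$ gives $\limsup\mathbb E_\mu\tau/L\le1/T^\star(\mu)$, which contains (1). When (2) applies, $m=\lceil L^{1/19}\rceil$ gives $\mathbb E_\mu\tau\le L/T^\star+O(L^{18/19})$ with $O((\log\log(1/\delta))^4)$ bits.

**The second family** ($\gamma=1$). Its trials compare the averages of some $\Psi_{\mathcal F,p}$ with prescribed targets. It is defined in Appendix C.3.

**Theorem 12.** For every large $g$ there is a $\delta$-correct algorithm, not depending on $\mu$, with the following property. For every regular $\mu$, if $g\ge g_0(\mu)$, then
$$\mathbb E_\mu\tau\le(1+2^{-cg})\frac L{T^\star(\mu)}+2^g,\qquad \mathbb P_\mu(\mathsf M\le\log_2L+g)\ge1-2^{-cg}.$$

Solving Theorems 7 and 12 for $g$ gives the trade-off.

**Corollary 13.** Let $\mu$ be regular, $\varepsilon\le c$ and $L\ge\varepsilon^{-C}$. Let $B$ be the least budget for which some $\delta$-correct algorithm has $\mathbb E_\mu\tau\le(1+\varepsilon)L/T^\star(\mu)$ and $\mathbb P_\mu(\mathsf M\le B)\ge1/2$. Then
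$$\log_2L+\tfrac12\log_2(1/\varepsilon)-C\ \le\ B\ \le\ \log_2L+C\log_2(1/\varepsilon).$$

## 5. Conclusion

Optimal EVaR identification needs one counter of range $\log(1/\delta)$ and a short summary of recent data. On regular instances, the excess sample complexity decays exponentially in the number of further bits, and no faster.

We have not determined the coefficient of $\log_2(1/\varepsilon)$ in Corollary 13, or the best power of $\log m$ in Theorem 11. The additive term $m^{18}$ is far from practical, and we make no claim about running time.

## Appendix A. Proofs for Section 2

**Proof of Lemma 1.** (1) The map $z\mapsto z^{-1}\log\kappa e^{zX}$ is nondecreasing with values in $[0,1]$. This gives the inequalities. It also confines the minimizer in $R_Z$ to a compact subset of $(0,Z]$ independent of $\kappa$. So $R_Z$ and its uniform limit $R$ are continuous. Both are infima of concave functions.

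(2) We have $\kappa W_{z,1}\downarrow e^\rho\kappa\{1\}$ as $z\to\infty$, which gives the equivalence. In the formula, data processing gives "$\ge$". For "$\le$", use $\kappa=\eta$ if $\eta\{1\}<1-\alpha$. Otherwise lower the mass at 1 to just below $1-\alpha$ and rescale the rest, placing it at 0 if $\eta=\delta_1$.

(3) Convexity follows from concavity of $R$, and the bound from $\kappa=\alpha\eta+(1-\alpha)\delta_1$. Compactness gives lower semicontinuity, hence continuity up to $x=1$. Mixing $\eta$ with $\delta_0$ shows that $\mathrm{KL}^L$ is finite. ∎

**Proof of Lemma 2.** The identity is the Honda–Takemura formula for a mean constraint on a bounded interval, applied to $w(X)$. With $f=1+\lambda w$, we have $\kappa f\le1$ and
$$\mathrm{KL}(\eta\|\kappa)=\eta\log f-\log\kappa f+\mathrm{KL}(\eta\,\|\,f\kappa/\kappa f).\tag{4}$$
At the optimum, the last two terms must vanish. ∎

**Proof of Lemma 3.** Let $r$ be the left side. Clearly $D_z^+\le r$ for $z\le Z$, so assume $r>0$. The set $B=\{\kappa:\mathrm{KL}(\eta\|\kappa)\le r\}$ is convex and compact. No $\kappa\in B$ has $\min_{0\le z\le Z}\kappa W_{z,x}>1$, since a small step towards $\eta$ would stay feasible at cost below $r$.

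The map $\kappa W_{z,x}$ is linear in $\kappa$ and convex in $z$. Sion's minimax theorem gives $z\in[0,Z]$ with $\kappa W_{z,x}\le1$ on $B$, and $z\neq0$ because $W_{0,x}=e^\rho$. If some $\kappa$ of cost below $r$ had $\kappa W_{z,x}\ge1$, a small step towards $\delta_1$ would contradict this. Hence $D_z^+\ge r$. ∎

**Proof of Lemma 4.** Let $\eta$ be the law of $X_1$ given $E$. By exchangeability, $\eta\Phi\in B$. Superadditivity gives $-\log\mathbb P(E)=\mathrm{KL}(\mathbb P(\cdot|E)\|\nu^{\otimes n})\ge n\mathrm{KL}(\eta\|\nu)$. ∎

**Proof of Lemma 5.** On the given range of $x$, the projections are bounded by a constant $C$. Fix $y_0\in(\max_aR(\mu_a),1)$. By data processing, $\mathrm{KL}(\mu_a\|\kappa)\le C$ implies $\kappa[y_0,1]\ge c$. Hence $z^{-1}\log\kappa e^{zX}\ge y_0+z^{-1}\log c$.

So for a large constant $Z$ and all such $\kappa$, the constraints $R\ge x$ and $R\le x$ are equivalent to $R_Z\ge x$ and $R_Z\le x$. Lemma 3 in the first case, and the definition of $R_Z$ in the second, provide $z\le Z$. Lemma 2 gives the form of $f$.

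Since $f\ge0$ is affine in $e^{zy}$, it is within a factor $e^Z$ of $f(0)(1-y)+f(1)y$. Let $F=\max f$ and $\epsilon=\min f$. We have $f\ge e^{-Z}F/4$ on $[1/4,3/4]$, and $\mu_a(\log f)_+\le C+\mu_a(1/f)\le C+1$. This bounds $F$ above. Then
$$1\ge\mu_a(1/f)\ge p_0e^{-Z}\int_0^1\frac{dy}{\epsilon+Fy}\tag{5}$$
bounds $\epsilon$ below. ∎

## Appendix B. Proofs for Section 3

### B.1 Proof of Proposition 6

Let arm 1 be best, assume $\mathbb E_\mu\tau<\infty$, and let $n_a$ be the expected number of pulls of arm $a$. Fix $j\ne1$ and $x\in(0,1)$. Let $\nu_1$ and $\nu_j$ attain $\mathrm{KL}^U(\mu_1,x)$ and $\mathrm{KL}^L(\mu_j,x)$, and put $\nu_a=\mu_a$ otherwise. We claim that
$$\mathbb P_\nu(\tau<\infty,\ \hat\imath=1)\le\delta.\tag{6}$$
By concavity, replacing $\nu_1$ by $(1-\sigma)\nu_1+\sigma\delta_1$ makes arm 1 suboptimal. It changes the probability of $\{\tau\le n,\hat\imath=1\}$ by at most $n\sigma$. Let $\sigma\to0$ and then $n\to\infty$ to get (6).

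The inequality $\sum_an_a\mathrm{KL}(\mu_a\|\nu_a)\ge\mathrm{kl}(\mathbb P_\mu(E),\mathbb P_\nu(E))$ of Kaufmann, Cappé and Garivier (2016) applies to these events. In the limit, its right side is at least $\mathrm{kl}(1-\delta,\delta)\ge L-1$. Minimize over $j$ and $x$. ∎

### B.2 Proof of Theorem 7

Keep the notation of B.1 and put $I_a=\mathrm{KL}(\mu_a\|\nu_a)$. Choose $j$ and $x\in[R(\mu_1),R(\mu_j)]$ with $\sum_an_aI_a\le T^\star\mathbb E_\mu\tau+1$.

By Lemma 5, $\xi_a=\log f_a=\log(d\mu_a/d\nu_a)$ satisfies $|\xi_a|\le b$. Also $I_a\le\mathrm{Var}_{\nu_a}(f_a)\le\max|f_a'|^2\le e^{2b}\min|f_a'|^2$. Hence $\xi_a$ is monotone, with
$$|\xi_a'|\ge e^{-2b}\sqrt{I_a}.\tag{7}$$

**Step 1: the information wasted.** For a state $s$, let
$$H(s)=\log\big(\delta+\mathbb P_\nu(\tau<\infty,\hat\imath=1\mid S_0=s)\big)\in[-L,\log2].$$
By (6), $H(S_0)\le-L+\log2$. Consider one step under $\mu$ from a nonterminal state $s$, with arm $a$, observation $X$ and next state $S'$. Put $Y=H(S')-H(s)-\xi_a(X)$.

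The function $e^H$ is harmonic under $\nu$, so $\mathbb Ee^Y=1$. With $\chi(y)=\min\{y^2,|y|\}$, it follows that
$$\Lambda(s):=-\mathbb EY=\mathbb E[e^Y-1-Y]\ge\mathbb E\chi(Y)/3.$$
The mean increment of $H$ is $I_a-\Lambda(s)$, and $\mathbb E_\mu H(S_\tau)\ge-\delta L\ge-1$. Summing up to $\tau$ gives
$$\mathbb E_\mu\sum_{n<\tau}\Lambda(S_n)\le T^\star\mathbb E_\mu\tau-L+3.\tag{8}$$

**Step 2: rounding.** Let $A=\{H(s):s\le2^gL\}$ and $k=\lceil4(2b+3)2^g\rceil$. Call $u\in\mathbb R$ *crowded* if more than $k$ points of $A$ lie within $b+1$ of $u$. Let $\pi(s)=\mathbb P(S'>2^gL)$.

Suppose $u=H(s)$ is not crowded and $I_a>0$. Put $r=e^{-2b}\sqrt{I_a}/(4k)\le1$. By (7), the set of $y$ with $\mathrm{dist}(u+\xi_a(y),A)<r$ has Lebesgue measure at most $1/2$. So with probability at least $p_0/2$, either $|Y|\ge r$ or $S'>2^gL$. Thus $p_0r^2/2\le\mathbb E\chi(Y)+\pi(s)$, which gives
$$I_a\le Ck^2(\Lambda(s)+\pi(s)).\tag{9}$$
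This also holds when $I_a=0$.

**Step 3: a potential that ignores crowded levels.** Let $\mathcal C$ be the crowded set, and let $\psi$ be a primitive of
$$\psi'(v)=\min\{1,(\mathrm{dist}(v,\mathcal C)-b-1)_+\}.$$
Write $\Delta=\xi_a(X)+Y$. If $u$ is crowded, then $\psi(u+\Delta)-\psi(u)\le(|Y|-1)_+\le\chi(Y)$.

Otherwise, since $\psi'$ is 1-Lipschitz with values in $[0,1]$,
$$\psi(u+\Delta)-\psi(u)\le\psi'(u)\Delta+\chi(\Delta)\le\psi'(u)\Delta+4\chi(\xi_a(X))+4\chi(Y).$$
Here $\mathbb E\Delta\le I_a$ and $\mathbb E\chi(\xi_a)\le3\mathbb E[e^{-\xi_a}-1+\xi_a]=3I_a$, and (9) applies. So in both cases the mean increment of $\psi\circ H$ is at most $Ck^2(\Lambda(s)+\pi(s))$.

Let $\sigma=\tau\wedge\inf\{n:S_n>2^gL\}$. Then $\mathbb E\sum_{n<\sigma}\pi(S_n)\le1$, and (8) gives
$$\mathbb E_\mu[\psi(H(S_\sigma))-\psi(H(S_0))]\le Ck^2(T^\star\mathbb E_\mu\tau-L+4).\tag{10}$$

**Step 4: most levels are not crowded.** If $\psi'(v)<1$, then more than $k$ points of $A$ lie within $2b+3$ of $v$. The set of such $v$ has measure at most $2(2b+3)|A|/k\le L/2$.

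With probability at least $1/2-\delta\ge1/4$, we have $\sigma=\tau$ and $\hat\imath=1$. Then $H(S_\sigma)\ge0$, and the increment in (10) is at least $L/2-\log2$. It is always at least $-\log2$. So the left side of (10) is at least $L/8-1$. Since $k\le C2^g$, the theorem follows. ∎

### B.3 Proof of Proposition 8

Call $q$ a *weak centre* of $\eta$ if $\eta[q,1]\ge\beta$ and $\eta[q+1/m,1]\le5\beta$. Put $C_1=2\rho+3+e^\rho/\beta$, and for $x\in[2h,2]$ let
$$\mathcal Z_q(x)=\{z\in(0,m]:\ zx-\rho\ge m^{-2},\ \ z\min\{x,|x-q|\}\le C_1\}.$$
This set contains $2\rho/x$.

**Step 1: large slopes matter only near 0 and $q$.** We claim that if $q$ is a weak centre of $\eta$, then
$$\min_{R_m(\kappa)\le x}\mathrm{KL}(\eta\|\kappa)=\min_{z\in\mathcal Z_q(x)}D_z^-(\eta,x).\tag{11}$$
Let $\kappa$ attain the left side, and put $\varphi(z)=\log\kappa e^{zX}$. The set $\{z\in(0,m]:\varphi(z)\le zx-\rho\}$ is an interval $[z_-,z_+]$ with $z_-\ge\rho/2$. For each $z$ in it, $\kappa$ attains $D_z^-$. So it suffices to show that the interval meets $\mathcal Z_q(x)$.

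If $z_+=m$, then $z_+x-\rho\ge\rho$. Otherwise $\varphi(z_+)=z_+x-\rho$ and $\varphi'(z_+)\ge x$. The inequality $ye^{zy}\le(1+1/z)(e^{zy}-1)$ on $[0,1]$ gives $\varphi'(z_+)\le(1+2/\rho)\varphi(z_+)$. In both cases $z_+x-\rho\ge m^{-2}$. Hence, if $z_-x\le\rho+1$, the interval contains some $z$ with $m^{-2}\le zx-\rho\le1$, and this $z$ lies in $\mathcal Z_q(x)$.

Now assume $z_-x>\rho+1$, and put $z=z_-$ and $Y=z(X-x)$. Minimality of $z$ gives
$$\kappa e^Y=e^{-\rho},\qquad\kappa e^{Y/2}\ge e^{-\rho},\qquad\kappa(Ye^Y)\le0.$$
By Lemma 2, $d\eta=f\,d\kappa$ with $f=1+\lambda(e^{Y+\rho}-1)$ and $0\le\lambda<2$.

Let $E=\{e^{Y/2}\ge e^{-\rho}/2\}$. Cauchy–Schwarz gives $e^{-\rho}/2\le(e^{-\rho}\kappa(E))^{1/2}$, so $\kappa(E)\ge6\beta$. Since $f$ is nondecreasing, $\eta(E)\ge6\beta$ too. Thus $E$ is not contained in $[q+1/m,1]$, which gives $z(x-q)\le2\rho+2\log2+1$.

In the other direction, $\kappa(Y_+e^Y)\le\kappa(Y_-e^Y)\le1/e$, and $f\le2e^{Y+\rho}$ on $\{Y\ge0\}$. So $\beta z(q-x)\le\eta Y_+\le e^\rho$. This proves (11).

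**Step 2: restricting the multiplier.** With $\bar\lambda$ as in Lemma 2, define two classes.

- For $x\in(0,1)$, $\mathcal F^+(x)$ consists of the functions $f=1+\lambda(1-W_{z,x})$ with $0<z\le m$ and $0\le\lambda\le(1-1/m)\bar\lambda$.
- For $z\in\mathcal Z_q(x)$, $\mathcal F^-(z,x)$ consists of the functions $f=1+\lambda(W_{z,x}-1)$ with $1/m\le\lambda\le(1-1/m)\bar\lambda$ and $\lambda\notin(1-1/m,1)$. Here $1<\bar\lambda\le2m^2$.

All these functions satisfy $f\ge1/m$ on $[0,1]$. The restrictions lower the maximum in Lemma 2 by at most $3/m$. To see this, first multiply $\lambda$ by $1-1/m$. Then, if needed, raise it to $1/m$ or lower it to $1-1/m$. Each of the two moves multiplies $f$ pointwise by at least $1-1/m$.

**Step 3: complex zeros.** Let $\zeta$ be a zero of such an $f$, and write $W=W_{z,x}$.

- In $\mathcal F^+$, $e^{z(\zeta-1)}=1+f(1)/(\lambda W(1))$ and $\lambda W(1)\le1/\alpha$. So $\operatorname{Re}\zeta\ge1+m^{-4}$.
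- In $\mathcal F^-$ with $\lambda>1$, $e^{z\zeta}=1-f(0)/(\lambda W(0))>0$. So $\operatorname{Re}\zeta\le-m^{-4}/2$. For $\lambda=1$ there is no zero.
- In $\mathcal F^-$ with $\lambda<1$, $W(\zeta)=-(1-\lambda)/\lambda$. So $|\operatorname{Im}\zeta|\ge\pi/z\ge\pi/m$, and $\operatorname{Re}\zeta$ is within $(C_1+\rho+\log m)/z$ of $0$ or $q$.

In every case, for a small $c>0$ and all $y\in[0,1]$,
$$|\zeta-y|\ge r(y):=c\,\frac{\mathrm{dist}(y,\{0,q,1\})+m^{-4}}{\log m}.$$

**Step 4: the features.** We use the classical device of piecewise polynomials on a graded mesh. Put $y_0=0$, $y_{k+1}=y_k+r(y_k)/4$ and $J_k=[y_k,y_{k+1})$. Since $r$ is 1-Lipschitz, at most $1+5\int_0^1dy/r(y)\le C\log^2m$ cells cover $[0,1]$.

The coordinates of $\Phi_q$ are the indicators of $[q,1]$, $[q+1/m,1]$ and $\{1\}$, together with
$$\mathbf 1_{J_k}(y)\Big(\frac{y-y_k}{r(y_k)}\Big)^n,\qquad0\le n\le\lceil2\log_2m\rceil,$$
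rounded down to multiples of $m^{-3}$. Thus $d\le C\log^3m$.

By Step 3, $w\mapsto\log f(y_k+r(y_k)w)$ is holomorphic in the unit disc. Its real part is at most $3m$, and its value at 0 is at least $-\log m$. By the Borel–Carathéodory inequality, its Taylor coefficients have modulus at most $8m$. On $J_k$ we have $|w|\le1/4$. Truncating the series therefore gives a vector $P_f$ with
$$\|P_f\|_1\le8md\le m^2,\qquad\sup_{[0,1]}|\langle P_f,\Phi_q\rangle-\log f|\le2/m.\tag{12}$$

**Step 5: the estimates.** Let $s_{\{1\}}$ be the coordinate of $s$ for the indicator of $\{1\}$. Define
$$\widehat D_q^+(s,x)=\max\Big\{0,\ \sup_{f\in\mathcal F^+(x)}\langle P_f,s\rangle-\tfrac2m\Big\},$$
$$\widehat D_q^-(s,x)=\max\Big\{\mathrm{kl}_+(s_{\{1\}},1-\alpha),\ \inf_{z\in\mathcal Z_q(x+2h)}\ \sup_{f\in\mathcal F^-(z,x+2h)}\langle P_f,s\rangle-\tfrac2m\Big\}.$$
The second entry of the last maximum is dropped unless the indicator coordinates of $s$ satisfy the weak-centre inequalities.

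Part (a) follows from (11), (12), Lemmas 1 and 2, and the inclusion $\{R\le x\}\subset\{R_m\le x+2h\}$.

For (b), (12) gives $\langle P_f,s\rangle\ge\eta\log f-3/m$. Step 2 costs another $3/m$, and the definitions subtract $2/m$. If $q$ is a centre, then $s$ satisfies the weak-centre inequalities. Now apply Lemma 3 and (11), with $\{R_m\ge x\}\subset\{R\ge x-h\}$ and $R\le R_m$. Finally, moving the first argument of $\mathrm{kl}_+(\cdot,1-\alpha)$ by $m^{-3}$ changes its value by at most $1/m$. ∎

### B.4 Proof of Proposition 9

An optimal $t$ exists by upper semicontinuity, and its entries are positive because $T^\star>0$. Fix $j\ne1$ and write $x_a=R(\mu_a)$. For $\omega=(x,z)\in[0,1]\times(0,\infty)$, put
$$G(\omega)=t_1\mathrm{KL}^U(\mu_1,x)+t_jD_z^-(\mu_j,x)\ \ge\ \underline G(x):=t_1\mathrm{KL}^U(\mu_1,x)+t_j\mathrm{KL}^L(\mu_j,x)\ \ge\ T^\star.$$
Let $\Omega=\{G=T^\star\}$.

**Step 1: analyticity, and convexity in $x$.** Let $x<x_j$ and $zx>\rho$. Put $f=1+\lambda(W-1)$ with $W=W_{z,x}$, and $F=\mu_j\log f$. The maximizing $\lambda$ is positive because $D_z^->0$. It is below $\bar\lambda$ because, as in (5), $f$ cannot vanish at 0.

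So $F_\lambda=0$ and $F_{\lambda\lambda}<0$ there. By the implicit function theorem, $\lambda$ and $D_z^-(\mu_j,x)$ are analytic in $\omega$. The equation $F_\lambda=0$ gives $\mu_j(W/f)=1$, hence $\partial_xD_z^-=-z\lambda$. Also $F_{\lambda x}=-z\mu_j(W/f^2)<0$, so $\partial_x\lambda<0$. Therefore
$$\partial_xD_z^-<0<\partial_x^2D_z^-.\tag{13}$$

Now let $x\in(x_1,x_j)$. By Lemma 5 and (4), $\mathrm{KL}^U(\mu_1,x)$ is the maximum of $\mu_1\log f$ over the positive functions $f=1+\lambda-\lambda e^{a(y-x)/\lambda+\rho}$ with $\lambda,a>0$. As Ahmadipour and Garivier observed, $f$ is concave in $(\lambda,a)$.

The Hessian of the objective is therefore at most $-\mu_1(\nabla f\nabla f^\top/f^2)$. This matrix is negative definite, since the two components of $\nabla f$ are linearly independent functions of $y$. So the maximizer and the maximum are analytic in $x$.

Write $f^+_\omega$ and $f^-_\omega$ for the optimal functions of arms 1 and $j$. Each has the form $A+Be^{\zeta y}$, with $B\ne0$ and parameters analytic in $\omega$.

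**Step 2: $\underline G>T^\star$ outside $(x_1,x_j)$.** By monotonicity, it suffices to show that neither endpoint minimizes $\underline G$. Fix $y_0\in(x_j,1)$.

Mixing $\mu_1$ with $\mu_1(\cdot\mid X\ge y_0)$ and using concavity of $R$ gives $\mathrm{KL}^U(\mu_1,x_1+\epsilon)=O(\epsilon^2)$. Over the same step, $\mathrm{KL}^L(\mu_j,\cdot)$ drops by at least $c\epsilon$, by Lemma 5 and (13).

At $x_j$, Lemma 5 gives $z$ with $\mu_jW_{z,x_j}\le1$. Mixing $\mu_j$ with $\mu_j(\cdot\mid W_{z,x_j}<1)$ gives $\mathrm{KL}^L(\mu_j,x_j-\epsilon)=O(\epsilon^2)$. Over the same step, $\mathrm{KL}^U(\mu_1,\cdot)$ drops by at least $c\epsilon$, by convexity.

**Step 3: $\Omega$ is finite.** The function $G$ is l.s.c. On $\Omega$ we have $z\ge\rho$, and $z$ is bounded as in the proof of Lemma 5. So $\Omega$ is compact.

Near any $\omega^*\in\Omega$, $G$ is analytic, and $\partial_x^2G>0$ by (13) and Lemma 1. Hence there is an analytic curve $x(z)$ through $\omega^*$ such that, locally,
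$$G(x,z)\ge G(x(z),z)+c\,(x-x(z))^2.$$
If $\Omega$ were infinite, take $\omega^*$ to be an accumulation point with the largest $z$. The analytic function $G(x(z),z)-T^\star$ would vanish identically near it. This would give accumulation points with larger $z$, a contradiction.

So $\Omega$ is finite, and at each of its points that function has a zero of finite order. Thus, for some $k\ge2$ and all $\omega$ near $\omega^*\in\Omega$,
$$G(\omega)\ge T^\star+c|\omega-\omega^*|^k.\tag{14}$$

**Step 4: alternatives near $\Omega$.** Let $\mathcal F$ contain the constant 1 and all $f^\pm_{\omega^*}$ with $\omega^*\in\Omega$, for every $j$. Take $p\ge k$ for every $j$. Suppose $R(\nu_j)<R(\nu_1)=x$, choose $z$ with $\nu_jW_{z,x}\le1$, and put $\omega=(x,z)$.

Assume $|\omega-\omega^*|\le\epsilon_0$ for some $\omega^*\in\Omega$. Since $\nu_1f^+_\omega\le1$ and $\nu_jf^-_\omega\le1$, (4) gives
$$t_1\mathrm{KL}(\eta_1\|\nu_1)+t_j\mathrm{KL}(\eta_j\|\nu_j)\ge G(\omega)+t_1(\eta_1-\mu_1)\log f_\omega^++t_j(\eta_j-\mu_j)\log f_\omega^-.\tag{15}$$
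Expand $\log f^\pm_\omega$ to order $k$ at $\omega^*$. Because $e^{\zeta y}=(f-A)/B$, every coefficient is a fixed linear combination of coordinates of $\Psi$. The remainder is $O(|\omega-\omega^*|^{k+1})$, uniformly in $y$. By (14), the right side of (15) is at least $T^\star-Cr$ once $\epsilon_0$ is small.

**Step 5: the other alternatives.** We claim that for $\eta$ in some weak neighbourhood of $\mu$, the left side of (15) exceeds $T^\star$ whenever $\mathrm{dist}(\omega,\Omega)>\epsilon_0$.

Otherwise, take counterexamples with $\eta^n\Rightarrow\mu$, $\nu^n\Rightarrow\nu$ and $\omega^n=(x^n,z^n)$. Then $x^n\to x=R(\nu_1)\ge R(\nu_j)$. Lower semicontinuity gives $t_1\mathrm{KL}(\mu_1\|\nu_1)+t_j\mathrm{KL}(\mu_j\|\nu_j)\le T^\star$, so $x<x_j$ by Step 2. As $\mu_j\ll\nu_j$, we have $\liminf\nu_j^n(y_0,1]>0$, so $z^n$ is bounded. Any limit point of $\omega^n$ then lies in $\Omega$, a contradiction.

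Moments generate the weak topology on $\mathcal P$. So for $p$ large and $r_0$ small, the hypothesis places $\eta$ in this neighbourhood. ∎

## Appendix C. Proofs for Section 4

### C.1 Proof of Proposition 10

Let the selected trial pass with probability $\pi$, and put $r=(1-\pi)/\pi$. By the gambler's ruin formulas, the counter reaches $M$ before 0 with probability $1/\sum_{n=0}^{M-1}r^n$. Its mean number of steps is
$$\frac{(1+r)\sum_{n=1}^{M-1}(1+\dots+r^{n-1})}{\sum_{n=0}^{M-1}r^n}\le2M.$$
If $\pi>1/2$, this mean is also at most $(M-1)/(2\pi-1)$, by Wald's identity.

*Correctness.* Put $L_k=L+k+1$. If the arm of the trial is suboptimal, soundness gives $r\ge e^\ell$. So epoch $k$ errs with probability at most $e^{-L_k}$, and these bounds sum to less than $\delta$.

*Samples.* Selection in epoch $k$ costs at most $2m_k^{18}$ pulls. With probability at least $1-m_k^{-3}-m_k^6e^{-m_k}\ge1-2m_k^{-3}$, it returns a trial with rate at least $\theta$ and $\pi\ge1-1/m_k$.

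In that case the counter reaches $M$ with probability at least $1-2/m_k$, at mean cost at most $(L_k/\theta+2m_k^{10})/(1-2/m)$. In any case its mean cost is at most $2MN\le2L_km_k+8m_k^{10}$. So epoch $k$, once reached, has mean cost at most $(1+C/m)L/\theta+Cm_k^{18}$.

Epoch $k$ is reached with probability at most $\prod_{n<k}(3/m_n)=(3/m)^k2^{-k(k-1)/2}$. Summing over $k$ gives the bound on $\mathbb E_\mu\tau$.

*Memory.* Epoch $k$ has at most $(L_k+2)2^{C\log^\gamma m_k}$ states. Number the states epoch by epoch. A run ending in epoch $k$ then has $\mathsf M\le\log_2L+C\log^\gamma m_k$, and both memory claims follow. ∎

### C.2 Proof of Theorem 11

The first family has at most $Km^5\le m^6$ trials. Each has $N=m^{10}(1+2/m)$ and rate $(\theta-m^{-9})/(1+2/m)\ge1/m$. Each stores $O(d)$ integers of $O(\log m)$ bits.

*Soundness.* Suppose $R(\nu_j)<x<R(\nu_i)$. Generate the observations entering $s$, and those entering $s'$ for arm $j$, in advance as two independent i.i.d. sequences. A pass requires that they produce some tuple $(q,v,s,s')$ satisfying (3).

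By Lemma 4 and Proposition 8(a), each such tuple has probability at most
$$\exp\big(-m^7[u\widehat D_0^+(s,x)+v\widehat D_q^-(s',x)]\big)\le e^{-\theta m^{10}}.$$
There are at most $e^{C\log^4m}\le e^m/2$ tuples, so the trial is sound.

*A good trial.* Choose $i$ and $t$ within $1/m$ of the supremum defining $T_{3h}(\mu)$. Put $u=\max\{1,\lceil t_im^3\rceil\}$ and $v_j=\max\{1,\lceil t_jm^3\rceil\}$. Let $\theta$ be the largest multiple of $1/m$ not exceeding $T_{3h}-9/m$.

By Hoeffding's inequality, the following holds with probability at least $1-2K(m+1+d)e^{-2m}\ge1-m^{-5}$. All frequencies used to choose the points $q$, the sketch $s$, and each sketch $s'$ after $v_j$ batches are within $m^{-3}$ of their means. On this event, each chosen $q$ is a centre of its arm.

Apply Proposition 8(b), and compare with the term of $T_{3h}$ at $x'=x+2h$ if $x+2h<1$, or as $x'\uparrow1$ otherwise. This gives
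$$t_i\widehat D_0^+(s,x)+t_j\widehat D_q^-(s',x)\ge T_{3h}-9/m\ge\theta\qquad\text{for all }x\in(0,1).$$
So (3) holds by batch $v_j$. The trial uses at most $m^3+K+(K-1)(m+1)\le m^3+2m^2$ batches, and it passes.

Its rate is at least $T_{3\rho/m}-C/m$, which is nondecreasing in $m$. Proposition 10 now gives the bounds, with the factor $1+C/m$ absorbed because $T^\star\le C$. If we only know that $T^\star>0$, the same argument applies from some epoch on, and each earlier epoch has finite mean length. ∎

### C.3 Proof of Theorem 12

A *design* of order $p$ and precision $n\ge2$ consists of:

- an arm $i$ and integers $u_1,\dots,u_K\in\{1,\dots,n\}$;
- a list $\mathcal F$ of at most $p$ functions $f=A+Be^{zy}$, with $A,B,z\in n^{-1}\mathbb Z\cap[-p,p]$ and $1/p\le f\le p$ on $[0,1]$;
- target vectors $s_1,\dots,s_K$ with coordinates in $n^{-1}\mathbb Z\cap[-2p^p,2p^p]$.

Its trial pulls each arm $a$ exactly $u_an^2$ times and averages $\Psi_{\mathcal F,p}$, with each value rounded to $n^{-1}\mathbb Z$. It passes if, for every $a$, the average is within $n^{-1/2}$ of $s_a$ in sup norm.

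For some exponent $E_p\ge p$ depending on $p$ and $K$, the number of designs, the number of states of each trial, and $N$ are all at most $n^{E_p}$. Let $\mathcal T_m$ contain the designs with $n^{E_p}\le m$. Give each the largest $\ell\le mN$ for which it is sound, and discard those with $\ell<1$. This family has at most $m^3$ members and meets the requirements of Section 4 with $\gamma=1$.

Let $\mu$ be regular with best arm 1, and take $t$ and $\Psi$ from Proposition 9. Enlarge $p$ so that $\mathcal F$ satisfies the size bounds above strictly. Put $n=\lfloor m^{1/E_p}\rfloor$, $i=1$ and $u_a=\lceil t_an\rceil$. Round the parameters of $\mathcal F$ and the targets $\mu_a\Psi$ to the grid. The rounded features are uniformly within $C/n$ of $\Psi$.

By Hoeffding's inequality, for large $m$ this trial passes under $\mu$ with probability at least $1-Ce^{-cn}\ge1-m^{-5}$. If arm 1 is suboptimal in $\nu$, apply Lemma 4 to each arm and then Proposition 9. The pass probability under $\nu$ is at most $\exp(-n^3(T^\star-Cn^{-1/2}))$.

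Since $N\le n^3(1+K/n)$, the rate is at least $T^\star-m^{-c}$ for all $m\ge m(\mu)$. Apply Proposition 10 with $m=\lfloor2^{g/C_0}\rfloor$, where $C_0$ is a large absolute constant. ∎
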